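\documentclass[11pt]{article}
\usepackage[sc]{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Envy}{\mathsf{Envy}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\cw}{\mathsf{cw}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}

\title{Graphical House Allocation on Bounded-Degree Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In graphical house allocation, $n$ houses with commonly agreed values are assigned to $n$ agents on the vertices of a graph, so as to minimize the total envy along the edges. On bounded-degree trees the problem is known to be NP-hard and to have an $O(\log n)$-approximation. We show that, unless FPT $=$ W[1], no polynomial-time algorithm improves this ratio by a computable unbounded factor, even on binary trees.

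Nevertheless, bounded-degree trees admit a quasi-polynomial approximation scheme. More generally, on a connected graph of cutwidth $c$ we compute a $(1+\eps)$-approximation in time $n^{O(c\log(2/\eps))}$. For fixed $0\le\alpha<1$, we obtain ratio $O(\log^\alpha n)$ on bounded-degree trees in time $n^{O(\log^{1-\alpha}n)}$, and we show that the exponent $1-\alpha$ is optimal under the Satisfiability Hypothesis.

Finally, we give an exact polynomial-time algorithm for complete trees of any arity, which proves a conjecture of Hosseini et al.\ on complete binary trees. In contrast, unless FPT $=$ W[1], there is no polynomial-time $O(\log^{1-\eps}n)$-approximation on binary trees whose leaves lie on two consecutive levels.
\end{abstract}

\section{Introduction}

House allocation is a basic model of fair division in which every agent receives exactly one item. Envy can rarely be avoided in this model, so it is natural to minimize it. \citet{gha} proposed doing so over a social network, where agents compare themselves only with their neighbors. When the agents agree on the values, the task is to place $n$ given numbers on the vertices of a graph and minimize the sum of the absolute differences across edges. This is the \emph{graphical house allocation problem}.

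Trees have been the main test case. With evenly spaced values the problem is minimum linear arrangement, which is solvable in polynomial time on trees~\citep{chung}. \citet{gha} asked what happens for arbitrary values, and conjectured that binary trees of depth $d$ can be solved in time $O(2^d)$. Subsequently, \citet{tight} determined the polynomial approximation factors attainable on general graphs, planar graphs, bounded-degree graphs, and trees of unbounded degree. They left two cases unresolved. For \emph{bounded-degree trees}, they proved NP-hardness and gave an $O(\log n)$-approximation, without excluding even a polynomial-time approximation scheme. For \emph{complete binary trees}, they gave a $3.5$-approximation and conjectured that an exact polynomial-time algorithm exists.

We resolve both cases. Our algorithms are unconditional, and our lower bounds rest on the complexity assumptions stated below.

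\subsection{Overview and Our Contributions}

Valuations are identical throughout. We call a binary tree \emph{nearly complete} if the depths of its leaves differ by at most one. Section~\ref{sec:prelims} sets up the model, and Table~\ref{tab:results} summarizes the results.

In Section~\ref{sec:hard}, we show that binary trees have no polynomial-time $o(\log n)$-approximation unless FPT $=$ W[1], where $o(\cdot)$ is understood in the effective sense of Section~\ref{sec:prelims}. For nearly complete trees, the same assumption excludes ratio $o(\log n/(\log\log n)^3)$, and therefore refutes the $O(2^d)$ conjecture. Under the Satisfiability Hypothesis, we also bound the time needed for each ratio $O(\log^\alpha n)$ with $0\le\alpha<1$.

In Section~\ref{sec:cutwidth}, we give matching algorithms. They come from a structural theorem for all connected graphs: in any optimal allocation, the contribution of large cuts decays exponentially, at a rate governed by the cutwidth. This gives a polynomial-time approximation scheme on connected graphs of bounded cutwidth, and a quasi-polynomial one on bounded-degree trees.

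In Section~\ref{sec:complete}, we solve the problem exactly on complete $q$-ary trees in time $O(n^{\log_2 3}\log^2 n)$.

Section~\ref{sec:conclusion} lists the remaining questions. The main text contains proof sketches, and the appendices contain complete proofs.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Graphs & Ratio & Running time & Lower bound (assumption)\\
\midrule
Bounded-degree trees & $O(\log n)$ & polynomial (known) & no $o(\log n)$ ratio (FPT $\ne$ W[1])\\
 & $O(\log^\alpha n)$ & $n^{O(\log^{1-\alpha}n)}$ & exponent $1-\alpha$ is optimal (SH)\\
 & $1+\eps$ & $n^{O(\log n\cdot\log(2/\eps))}$ & as above, with $\alpha=0$\\
Connected, cutwidth $c$ & $1+\eps$ & $n^{O(c\log(2/\eps))}$ & \\
Complete $q$-ary trees & exact & $O(n^{\log_2 3}\log^2 n)$ & \\
\bottomrule
\end{tabular}
\caption{Summary of results, for $0\le\alpha<1$ and $0<\eps\le1$. SH is the Satisfiability Hypothesis. The algorithm in the first row is due to \citet{tight}.}
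\label{tab:results}
\end{table}

\subsection{Related Work}

\citet{beynier} studied the existence of house allocations with no envy along any edge of a graph. The aggregate objective is due to \citet{gha}, who solved paths, cycles, stars, and complete bipartite graphs, and proved a \emph{local median} property for binary trees. The work closest to ours is that of \citet{tight}. Besides the results above, they showed that on a connected graph an ordering of width $c$ is a $c$-approximation, and that optimal allocations on binary trees need not have the stronger \emph{global median} property. \citet{inamdar} give parameterized and exponential-time algorithms for non-identical valuations, and \citet{dhar} study objectives such as the number of envious agents.

Several of our tools have earlier sources. Writing the size of a vertex set as a signed sum of subtree sizes is a standard way to bound cuts in complete trees~\citep{hy,tight}. Our use of periodic words at widely separated scales is inspired by \citet{bukhma}, and our covering gadgets use complementary sets in the manner of \citet{ly}. Dynamic programming over small cuts is a known technique for layout problems~\citep{gs,fp}. Sorting the levels of a tree is a compression argument of the kind common in discrete isoperimetry~\citep{harper}.

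\section{Preliminaries}\label{sec:prelims}

We write $[t]=\{1,\dots,t\}$, and $\log$ denotes the logarithm to base $2$. An instance consists of a connected graph $G=(N,E)$ on $n\ge2$ \emph{agents}, and \emph{houses} $h_1,\dots,h_n$ with rational values $0\le v(h_1)\le\dots\le v(h_n)$. An \emph{allocation} $\pi$ is a bijection from agents to houses, and
\[
\Envy(\pi,G)=\sum_{(i,j)\in E}|v(\pi(i))-v(\pi(j))|.
\]
The minimum envy is denoted by $\OPT$. Running times count arithmetic operations on the values.

A \emph{binary tree} is a rooted tree in which every internal vertex has exactly two children. In the \emph{complete $q$-ary tree} of depth $d$, every internal vertex has $q\ge2$ children and every leaf has depth $d$.

Our lower bounds use one of two assumptions. The first is FPT $\ne$ W[1]. In statements based on it, a ratio is $o(f(n))$ if, for all large $n$, it is at most $f(n)/\lambda(n)$ for some computable, nondecreasing, unbounded function $\lambda$. The second is the \emph{Satisfiability Hypothesis} (SH) of \citet{sh}: for no $\eps>0$ can satisfiability of formulas of length $\ell$ be decided in time $2^{O(\ell^{1-\eps})}$. We do not use the stronger Exponential Time Hypothesis, whose refutation was announced in 2026; see \citet{brunner} for a discussion.

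\subsection{Connection to Cutwidth}

For $S\subseteq N$, let $\delta(S)$ be the number of edges with exactly one endpoint in $S$. An allocation is the same thing as an ordering of the agents. Its $k$th \emph{prefix} $S_k$ is the set of agents who receive $h_1,\dots,h_k$. Define the \emph{gaps} $g_k=v(h_{k+1})-v(h_k)$ for $0<k<n$, and $g_0=g_n=0$. Each edge pays for the gaps between its endpoints, so
\begin{equation}\label{eq:cuts}
\Envy(\pi,G)=\sum_k g_k\,\delta(S_k).
\end{equation}
The \emph{width} of an ordering is $\max_k\delta(S_k)$, and the \emph{cutwidth} $\cw(G)$ is the least width of an ordering. For a tree of maximum degree $\Delta$, an ordering of width $O(\Delta\log n)$ can be found in polynomial time: put a centroid last, and recursively order the remaining components one after another.

\section{Hardness and Lower Bounds}\label{sec:hard}

In a tree, each single term of \eqref{eq:cuts} can be minimized in polynomial time. Hardness must therefore come from the requirement that the prefixes be nested. We use this requirement to encode the following promise problem.

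\begin{definition}
An instance of \textsc{Gap Exact Cover} consists of a family $\mathcal F$ of nonempty subsets of $[U]$, an integer $t\ge1$, and a number $0<\eta\le1$. It is a \emph{yes-instance} if at most $t$ members of $\mathcal F$ partition $[U]$. It is a \emph{no-instance} if, for every subfamily of $\mathcal F$, at least $\eta U$ elements are not covered exactly once.
\end{definition}

\begin{theorem}\label{thm:reduction}
There is an absolute constant $r_0$ with the following property. Suppose we are given an integer $r\ge r_0$ and a \textsc{Gap Exact Cover} instance with $|\mathcal F|\le2^r$, $U\le r^2$, and $\eta\ge1/r$. Then in time $2^{O(r)}$ we can construct an integer $Y\ge1$, a binary tree on $n$ vertices with $\log n=\Theta(r)$, and integer house values in $[0,n]$, such that
\begin{enumerate}[(a)]
\item for a yes-instance, $\OPT\le 28\,tY$;
\item for a no-instance, $\OPT\ge \eta rY/16$.
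\end{enumerate}
The tree can be made nearly complete if the bound in (a) is relaxed to $O(tY\log^3r)$.
\end{theorem}

\begin{proof}[Proof Sketch]
We encode $\mathcal F$ as a binary word $x$, with one block per member, and encode the universe as a binary word $y$. The tree contains one large subtree for each position of $x$, whose size depends only on the bit there. The two sizes are chosen so that, if $\delta(S)\le r$, the number $|S|$ determines how many subtrees of each kind are rooted in $S$, up to an error of $O(r)$.

The gaps then force a low-envy allocation to collect positions of $x$ so that the running counts of zeros and ones follow those of $y$. An exact cover does this using only $t$ intervals of $x$. For the converse, we encode each element as a sum of waves at different scales. Faster waves have too little amplitude to imitate a given wave, and slower waves have too little slope. Hence even $O(r)$ intervals can follow $y$ only by collecting the correct elements, and this yields a nearly exact cover.
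\end{proof}

\begin{theorem}[Hardness of Approximation]\label{thm:hard}
Unless \textup{FPT $=$ W[1]}, graphical house allocation has
\begin{enumerate}[(a)]
\item no polynomial-time $o(\log n)$-approximation on binary trees, and
\item no polynomial-time $o(\log n/(\log\log n)^3)$-approximation on nearly complete binary trees.
\end{enumerate}
Both statements hold even when the values are integers in $[0,n]$.
\end{theorem}

\begin{proof}[Proof Sketch]
Finding a clique of size $\kappa$ reduces to \textsc{Gap Exact Cover} with $t$ and $1/\eta$ of order $\kappa^2$. Theorem~\ref{thm:reduction} then separates the two cases by a factor $\Omega(\log n/\kappa^4)$, and loses a further factor $O(\log^3 r)$ on nearly complete trees.
\end{proof}

A nearly complete tree of depth $d$ has at least $2^d$ vertices. Part (b) therefore refutes the $O(2^d)$-time conjecture of \citet[Conjecture 4.13]{gha}, unless FPT $=$ W[1]. Letting $t$ grow with $r$ gives a quantitative bound.

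\begin{theorem}\label{thm:tradeoff}
Assume SH, and fix $0\le\alpha<1$ and $0<\eps<1-\alpha$. No algorithm running in time $n^{O(\log^{1-\alpha-\eps}n)}$ achieves ratio $O(\log^\alpha n)$, even on nearly complete binary trees with integer values in $[0,n]$.
\end{theorem}

\begin{proof}[Proof Sketch]
Take a gap version of 3-SAT with $m$ clauses, and divide its variables and clauses into $t=O(m/r)$ groups. Choose $r$ slightly larger than $m^{1/(2-\alpha)}$ and apply Theorem~\ref{thm:reduction}.
\end{proof}

\section{Graphs of Small Cutwidth}\label{sec:cutwidth}

An optimal allocation may accept a large cut at a short gap in order to obtain small cuts at long gaps. In this section we bound the extent of this behavior. The first step is that two nested sets can always be joined without passing through much larger cuts.

\begin{lemma}\label{lem:interpolate}
Given an ordering of $G$ of width $c$ and sets $A\subsetneq B\subseteq N$, we can order $B\setminus A$ in polynomial time so that every initial segment $X$ satisfies
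$\delta(A\cup X)\le\max\{\delta(A),\delta(B)\}+2c$.
\end{lemma}

\begin{proof}[Proof Sketch]
Restrict the given ordering to $B\setminus A$. In any cyclic shift of it, at most $2c$ edges inside $B\setminus A$ cross each cut. The remaining edges contribute an additive function of $X$, which a suitable shift controls.
\end{proof}

\begin{theorem}[Exponential Decay of Large Cuts]\label{thm:decay}
Let $S_0,\dots,S_n$ be the prefixes of any optimal allocation on a connected graph $G$. For every integer $s\ge0$,
\[
\sum_k g_k\max\{\delta(S_k)-s,\,0\}\ \le\ e^{-s/(2\cw(G))}\cdot\OPT.
\]
\end{theorem}

\begin{proof}[Proof Sketch]
Keep the prefixes with cut at most $s$ and join them by Lemma~\ref{lem:interpolate}. This cannot reduce the envy. Hence the cuts larger than $s$ exceed $s$ by at most $2\cw(G)$ on weighted average. Applying this for every $s$ gives geometric decay.
\end{proof}

\begin{theorem}\label{thm:algorithm}
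Given an instance on a connected graph, an ordering of width $c$, and an integer $t\ge1$, we can compute in time $n^{O(t)}$ an allocation with envy at most $(1+2c/t)\,\OPT$. If $t\ge2c$, its envy is also at most $(1+e^{1-t/(2c)})\,\OPT$.
\end{theorem}

\begin{proof}[Proof Sketch]
There are $n^{O(t)}$ sets with cut at most $t$. A shortest-path computation finds the best chain of such sets, where consecutive sets are joined by Lemma~\ref{lem:interpolate}. Theorem~\ref{thm:decay} bounds the loss.
\end{proof}

\begin{corollary}\label{cor:scheme}
For $0<\eps\le1$, a $(1+\eps)$-approximate allocation on a connected graph $G$ can be found in time $n^{O(\cw(G)\log(2/\eps))}$.
\end{corollary}

Graphs of bounded degree and bounded treewidth have cutwidth $O(\log n)$~\citep{ks}, so this is a quasi-polynomial approximation scheme on all such connected graphs. For trees we obtain the following.

\begin{corollary}\label{cor:trees}
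On bounded-degree trees, we can find
\begin{enumerate}[(a)]
\item a $(1+O(\log n)/t)$-approximate allocation in time $n^{O(t)}$, for every integer $t\ge1$;
\item a $(1+\eps)$-approximate allocation in time $n^{O(\log n\cdot\log(2/\eps))}$, for every $0<\eps\le1$;
\item an optimal allocation in time $n^{O(\log^2n)}$, if the values are polynomially bounded integers.
\end{enumerate}
\end{corollary}

Part (a) matches both lower bounds. With constant $t$, it gives any fixed positive multiple of $\log n$ as the ratio for large $n$, so Theorem~\ref{thm:hard}(a) is sharp. With $t=\lceil\log^{1-\alpha}n\rceil$, it matches Theorem~\ref{thm:tradeoff}.

Parts (b) and (c) explain why Section~\ref{sec:hard} assumes more than P $\neq$ NP. Unless NP has quasi-polynomial algorithms, neither constant-factor approximation nor exact solution with polynomially bounded integer values is NP-hard on these trees.

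\section{Complete Trees}\label{sec:complete}

We now consider the complete $q$-ary tree, drawn in the plane so that each level is ordered from left to right. The local median property of \citet{gha} is not enough for an efficient algorithm on its own. It becomes enough when all levels are sorted at the same time.

\begin{definition}[Canonical Allocation]
An allocation on a complete $q$-ary tree is \emph{canonical} if
\begin{enumerate}[(i)]
\item on every level, the indices of the houses increase from left to right, and
\item every internal vertex has a child whose house has a smaller index than its own, and a child whose house has a larger index.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:canonical}
Every instance on a complete $q$-ary tree has a canonical optimal allocation.
\end{lemma}

\begin{proof}[Proof Sketch]
Sorting all levels does not increase the envy between any two consecutive levels. A violation of (ii) can be improved by pushing the offending value down the tree. Each operation may undo the effect of the other, but one lexicographic potential controls both.
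\end{proof}

\begin{theorem}\label{thm:complete}
For every $q\ge2$, an optimal allocation on the complete $q$-ary tree with $n$ vertices can be found in time $O(n^{\log_23}\log^2n)$.
\end{theorem}

\begin{proof}[Proof Sketch]
By (i), a prefix is determined by the number $s_j$ of its vertices on each level $j$. By (ii), $|s_j-qs_{j-1}|\le q-1$. For depth $d$, this leaves at most $2(2q-1)^d$ possible prefixes, and we find a shortest path through them.
\end{proof}

The case $q=2$ proves the conjecture of \citet{tight} on complete binary trees.

\section{Conclusion and Discussions}\label{sec:conclusion}

Assuming FPT $\ne$ W[1], the best polynomial-time ratio on bounded-degree trees is logarithmic, although quasi-polynomial time suffices for an approximation scheme. Complete binary trees can be solved exactly. Under the same assumption, deleting some sibling pairs of leaves from them restores almost all of the hardness.

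Some quantitative questions remain. We do not know whether the factor $(\log\log n)^3$ in Theorem~\ref{thm:hard}(b) is necessary. For polynomially bounded integer values, our exact algorithm takes time $n^{O(\log^2n)}$, while SH excludes only $n^{O(\log^{1-\eps}n)}$. It is also open whether complete binary trees can be solved in near-linear time.

\begin{thebibliography}{99}

\bibitem[Ben-Sasson and Sudan(2008)]{bss}
E.~Ben-Sasson and M.~Sudan. Short PCPs with polylog query complexity. \emph{SIAM Journal on Computing}, 38(2), 2008.

\bibitem[Beynier et~al.(2018)]{beynier}
A.~Beynier, Y.~Chevaleyre, L.~Gourv\`es, J.~Lesca, N.~Maudet, and A.~Wilczynski. Local envy-freeness in house allocation problems. In \emph{AAMAS}, 2018.

\bibitem[Bukh and Ma(2014)]{bukhma}
B.~Bukh and J.~Ma. Longest common subsequences in sets of words. \emph{SIAM Journal on Discrete Mathematics}, 28(4), 2014.

\bibitem[Chung(1984)]{chung}
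F.~R.~K. Chung. On optimal linear arrangements of trees. \emph{Computers \& Mathematics with Applications}, 10(1), 1984.

\bibitem[Dhar et~al.(2025)]{dhar}
A.~Dhar, A.~Hota, P.~Dey, and S.~Kolay. Minimizing envy and maximizing happiness in graphical house allocation. arXiv:2505.00296, 2025.

\bibitem[Dinur(2007)]{dinur}
I.~Dinur. The PCP theorem by gap amplification. \emph{Journal of the ACM}, 54(3), 2007.

\bibitem[Dvoretzky and Motzkin(1947)]{dm}
A.~Dvoretzky and T.~Motzkin. A problem of arrangements. \emph{Duke Mathematical Journal}, 14(2), 1947.

\bibitem[Fellows et~al.(2009)]{fellows}
M.~R. Fellows, D.~Hermelin, F.~Rosamond, and S.~Vialette. On the parameterized complexity of multiple-interval graph problems. \emph{Theoretical Computer Science}, 410(1), 2009.

\bibitem[Fomin and Pilipczuk(2013)]{fp}
F.~V. Fomin and M.~Pilipczuk. Subexponential parameterized algorithm for computing the cutwidth of a semi-complete digraph. arXiv:1301.7314, 2013.

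\bibitem[Gurari and Sudborough(1984)]{gs}
E.~M. Gurari and I.~H. Sudborough. Improved dynamic programming algorithms for bandwidth minimization and the MinCut linear arrangement problem. \emph{Journal of Algorithms}, 5(4), 1984.

\bibitem[Harper(2004)]{harper}
L.~H. Harper. \emph{Global Methods for Combinatorial Isoperimetric Problems}. Cambridge University Press, 2004.

\bibitem[Hosseini et~al.(2023)]{gha}
H.~Hosseini, J.~Payan, R.~Sengupta, R.~Vaish, and V.~Viswanathan. Graphical house allocation. In \emph{AAMAS}, 2023. Numbering follows arXiv:2301.01323.

\bibitem[Hosseini et~al.(2024)]{tight}
H.~Hosseini, A.~McGregor, R.~Sengupta, R.~Vaish, and V.~Viswanathan. Tight approximations for graphical house allocation. In \emph{AAMAS}, 2024. arXiv:2307.12482.

\bibitem[Hrube\v{s} and Yehudayoff(2015)]{hy}
P.~Hrube\v{s} and A.~Yehudayoff. On isoperimetric profiles and computational complexity. ECCC Report TR15-164, 2015.

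\bibitem[Inamdar et~al.(2026)]{inamdar}
T.~Inamdar, P.~Jain, and P.~Pandey. Minimum envy graphical house allocation beyond identical valuations. arXiv:2601.15864, 2026.

\bibitem[Korach and Solel(1993)]{ks}
E.~Korach and N.~Solel. Tree-width, path-width, and cutwidth. \emph{Discrete Applied Mathematics}, 43(1), 1993.

\bibitem[Lund and Yannakakis(1994)]{ly}
C.~Lund and M.~Yannakakis. On the hardness of approximating minimization problems. \emph{Journal of the ACM}, 41(5), 1994.

\bibitem[MIT Hardness Group et~al.(2026)]{brunner}
MIT Hardness Group, J.~Brunner, E.~D. Demaine, F.~Frei, T.~Gomez, M.~Hecher, J.~Li, and J.~Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

\bibitem[Stearns and Hunt(1990)]{sh}
R.~E. Stearns and H.~B. Hunt III. Power indices and easier hard problems. \emph{Mathematical Systems Theory}, 23, 1990.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proofs from Section \ref{sec:hard}}

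Sections~\ref{app:construction}--\ref{app:no} prove Theorem~\ref{thm:reduction}. Throughout, $r$ exceeds a sufficiently large absolute constant.

\subsection{The Construction}\label{app:construction}

There are two variants. In the \emph{comb variant} we put $D=6$. In the \emph{balanced variant}, which produces a nearly complete tree, we put $D=\lceil5\log r\rceil$. In both, let
\[
Q=D\lceil r^{5/D}\rceil,\quad L=2r^2,\quad P=2L^{2Q},\quad R=r^3,\quad Y=RUP,\quad M=4^r.
\]
In the comb variant, $\log Y=O(r^{5/6}\log r)$. In the balanced variant, $Q=2D$ and $\log Y=O(\log^2r)$. In either case $Y\le2^{r-1}$.

\paragraph{The words.}
For a \emph{scale} $j\in[Q]$ and an integer $p\ge1$, let $\psi_j(p)=(-1)^{\lfloor(p-1)/L^{2j}\rfloor}$. The period $2L^{2j}$ of $\psi_j$ divides $P$, and it divides $L^{2j'}$ for every $j'>j$. For $I\subseteq[Q]$, let $w_I$ be the binary word of length $P$ in which the number of ones among the first $p$ positions is
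\[
\Big\lfloor\,\sum_{p'=1}^{p}\Big(\tfrac12+\sum_{j\in I}L^{-j}\psi_j(p')\Big)\Big\rfloor .
\]
This is well defined because every term of the outer sum lies in $(0,1)$. For $p=P$, the sum is the integer $P/2$.

Let $w$ be a prefix of a concatenation of such words. Write $I_w(p)=I$ if position $p$ lies in a copy of $w_I$ in this concatenation. The \emph{excess} of a set $X$ of positions is $\ex_w(X)=\sum_{p\in X}(w(p)-\frac12)$. Rounding errors vanish at the end of each copy, so for every interval $X$,
\begin{equation}\label{eq:round}
\Big|\ex_w(X)-\sum_{p\in X}\ \sum_{j\in I_w(p)}L^{-j}\psi_j(p)\Big|\le1 .
\end{equation}

A \emph{symbol} is a pair $(\rho,u)\in[R]\times[U]$, and $\rho$ is its \emph{round}. Since $\binom QD\ge(Q/D)^D\ge r^5\ge RU$, we can give the symbols distinct $D$-element sets $I(\rho,u)\subseteq[Q]$. The \emph{codeword} of $(\rho,u)$ is $w_{I(\rho,u)}$.

The \emph{target word} $y$ lists the codewords of all symbols in lexicographic order, and has length $Y$. The interval of $y$ occupied by one codeword is the \emph{slot} of that symbol.

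The \emph{block} of $F\in\mathcal F$ lists the codewords of the symbols in $[R]\times F$ in lexicographic order. It consists of $R$ consecutive \emph{segments}, one per round. The \emph{source word} $x$ lists all blocks, followed by copies of $w_\emptyset$, and is truncated to length $M$. The blocks occupy at most $2^rY\le M/2$ positions.

\paragraph{The tree.}
Let $K_0=2^{30r}$. Let $\mathcal D$ be the set of sums of at most $r$ terms of the form $\pm2^{-h}$ with $h\in[30r+1]$, where repetitions are allowed.

\begin{lemma}\label{lem:generic}
In time $2^{O(r)}$ we can find an integer $K_1\in[K_0,2K_0]$ with the following property. If integers $e_0,e_1\in[-M,M]$ and numbers $a_0,a_1\in\mathcal D$ satisfy
\begin{equation}\label{eq:generic}
|(e_0+a_0)K_0+(e_1+a_1)K_1|\le2r,
\end{equation}
then $|e_0|+|e_1|\le5r$.
\end{lemma}

\begin{proof}
Counting multisets gives $|\mathcal D|\le\binom{61r+2}{r}\le(63e)^r\le2^{8r}$. So there are at most $9\cdot2^{20r}$ tuples $(e_0,e_1,a_0,a_1)$. Every element of $\mathcal D$ has absolute value at most $r/2$. If $|e_1|>r$, then $|e_1+a_1|\ge1$, and the tuple satisfies \eqref{eq:generic} for at most $4r+1$ integers $K_1$.

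Since $9(4r+1)2^{20r}<K_0$, exhaustive search finds $K_1\in[K_0,2K_0]$ for which \eqref{eq:generic} forces $|e_1|\le r$. Dividing \eqref{eq:generic} by $K_0$ then gives $|e_0|\le r/2+2(3r/2)+2r/K_0\le4r$.
\end{proof}

For $b\in\{0,1\}$, a \emph{brick of type $b$} is the binary tree with $K_b$ leaves in which every internal vertex divides its leaves as evenly as possible between its two children. A vertex at depth $h$ has $\lfloor K_b/2^h\rfloor$ or $\lceil K_b/2^h\rceil$ leaves in its subtree. In particular, all leaves have depth $30r$ or $30r+1$.

The \emph{skeleton} is a binary tree with leaves $1,\dots,M$ from left to right. In the comb variant, the left child of every internal vertex is a leaf. In the balanced variant, the skeleton is complete. We obtain the tree $T$ by making skeleton leaf $p$ the root of a brick of type $x(p)$, called brick $p$. Then $2^{32r}\le n<2^{32r+2}$, and $T$ is nearly complete in the balanced variant.

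\paragraph{The values.}
For $0\le\tau\le Y$, put $k(\tau)=\sum_{p\le\tau}2K_{y(p)}$. This is strictly increasing in $\tau$, and $k(Y)\le4K_0Y<n$.

The \emph{windows} of the slot of $(\rho,u)$ are the following intervals: the slot itself and, for each $j\in I(\rho,u)$, the consecutive intervals of length $L^{2j}$ that partition the slot. The latter are its \emph{windows of scale $j$}. The total length of all windows is $(D+1)Y$.

Start with $v(h_1)=0$ and all gaps zero. For every window $W=(\tau,\tau']$, add $|W|$ to $g_{k(\tau')}$ and, if $\tau>0$, to $g_{k(\tau)}$. The resulting values are integers and are at most $2(D+1)Y\le n$. By \eqref{eq:cuts}, every allocation $\pi$ satisfies
\begin{equation}\label{eq:windows}
\Envy(\pi,T)=\sum_{W=(\tau,\tau']}|W|\,\big(\delta(S_{k(\tau)})+\delta(S_{k(\tau')})\big).
\end{equation}
The whole construction takes time $2^{O(r)}$.

\subsection{Yes-Instances}

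For $p<M$, let \emph{cell $p$} consist of brick $p$ together with the lowest common ancestor of skeleton leaves $p$ and $p+1$. The cells are disjoint, and cell $p$ has $2K_{x(p)}$ vertices.

Consider a union of at most $Y$ consecutive cells. Only skeleton edges can leave it, and in the comb variant at most two do. In the balanced variant, $O(\log Y)$ do. To see this, number the skeleton vertices $1,\dots,2M-1$ in in-order, so that the union meets the skeleton in an interval of at most $2Y$ numbers. An edge between heights $h$ and $h+1$ of the skeleton joins two consecutive multiples of $2^h$. Hence at most two such edges leave the interval for each $h$. For $h_0=\lceil\log(2Y)\rceil$, the interval contains at most one multiple of $2^{h_0}$, so at most three edges with $h\ge h_0$ leave it. The total is at most $2h_0+3$.

Now suppose that at most $t$ members of $\mathcal F$ partition $[U]$. Map the slot of each symbol $(\rho,u)$, position by position, to the codeword of $(\rho,u)$ in the block of the member that covers $u$. This map is injective and preserves bits. The blocks list their symbols in the same order as $y$, so the image of $[\tau]$ is a union of prefixes of at most $t$ blocks.

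Order the agents by listing the cells of the images of $1,2,\dots,Y$, and then all other vertices. Then $S_{k(\tau)}$ is the union of the cells of the image of $[\tau]$. Its cut is at most $2t$ in the comb variant and $O(t\log^2r)$ in the balanced variant. By \eqref{eq:windows}, the envy is at most $2(D+1)Y$ times this bound, which is $28tY$ and $O(tY\log^3r)$ respectively. This proves part (a).

\subsection{No-Instances}\label{app:no}

Fix any allocation $\pi$. For $0\le\tau\le Y$, let
\[
J(\tau)=\{p\in[M]:\text{the root of brick $p$ belongs to }S_{k(\tau)}\}.
\]
These sets grow with $\tau$. Call $\tau$ \emph{good} if $\delta(S_{k(\tau)})\le r$. A \emph{break} of a set $J\subseteq[M]$ is a pair $\{p,p+1\}\subseteq[M]$ with exactly one element in $J$.

\begin{lemma}\label{lem:track}
If $\tau$ is good, then $J(\tau)$ has at most $2r$ breaks, and
\[
\big||J(\tau)|-\tau\big|\le5r,\qquad \big|\ex_x(J(\tau))-\ex_y([\tau])\big|\le5r .
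\]
\end{lemma}

\begin{proof}
Write $S=S_{k(\tau)}$, and let $T_f$ be the subtree below an edge $f$. Telescoping along paths from the root gives
\begin{equation}\label{eq:signed}
\one_S=\sigma_0\one_T+\sum_{f\text{ leaving }S}\sigma_f\one_{T_f},
\end{equation}
where $\sigma_0\in\{0,1\}$ and $\sigma_f\in\{-1,1\}$. The indices of the brick roots in any $T_f$ form an interval, possibly empty. This proves the bound on breaks.

Let $\ell$ be the number of leaves of $T$ in $S$. A binary tree with $i$ leaves has $2i-1$ vertices, so \eqref{eq:signed} gives $\big|\ell-|S|/2\big|\le(r+1)/2\le r$.

For $b\in\{0,1\}$, let $j_b$ count the positions $p\in J(\tau)$ with $x(p)=b$, and let $\tau_b$ count the positions $p\le\tau$ with $y(p)=b$. By the definition of $k(\tau)$, we have $|S|/2=\tau_0K_0+\tau_1K_1$.

We now compute $\ell$ by applying \eqref{eq:signed} within each brick. A brick of type $b$ contributes $K_b$ if its root is in $S$. In addition, each cut edge inside it contributes $\pm K_b/2^h$ up to an error of $1$, where $h\in[30r+1]$ is the depth of its lower endpoint in the brick. So there are $a_0,a_1\in\mathcal D$ with
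\[
|\ell-(j_0+a_0)K_0-(j_1+a_1)K_1|\le r .
\]
Thus \eqref{eq:generic} holds for $e_b=j_b-\tau_b$, and Lemma~\ref{lem:generic} gives $|e_0|+|e_1|\le5r$. The two differences in the statement are $e_0+e_1$ and $(e_1-e_0)/2$.
\end{proof}

For a window $W=(\tau,\tau']$, put $X_W=J(\tau')\setminus J(\tau)$. Call $W$ \emph{good} if both $\tau$ and $\tau'$ are good, and \emph{bad} otherwise. If $W$ is good, then $X_W$ has at most $4r$ breaks, so it is a disjoint union of at most $3r$ intervals. Moreover,
\begin{equation}\label{eq:increment}
\big||X_W|-|W|\big|\le10r,\qquad|\ex_x(X_W)-\ex_y(W)|\le10r .
\end{equation}

\begin{lemma}\label{lem:scale}
If $W$ is a good window of scale $j$, then at least $(1-10/r)|W|$ positions $p\in X_W$ satisfy $j\in I_x(p)$.
\end{lemma}

\begin{proof}
We first apply \eqref{eq:round} to $y$ and $W$, recalling that $|W|=L^{2j}$. The function $\psi_j$ is constant on $W$, so scale $j$ contributes $\pm L^j$. Each scale $i<j$ contributes zero, since $W$ consists of full periods of $\psi_i$. The scales $i>j$ contribute at most $L^{2j}\sum_{i>j}L^{-i}\le2L^{j-1}$ in absolute value. Together with \eqref{eq:increment}, this gives
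\[
|\ex_x(X_W)|\ge L^j-2L^{j-1}-1-10r .
\]

Next we apply \eqref{eq:round} to $x$ and the intervals of $X_W$, and bound each contribution in absolute value. Let $\nu$ be the number of $p\in X_W$ with $j\in I_x(p)$.
\begin{itemize}
\item Scale $j$ contributes at most $\nu L^{-j}$.
\item For each $i$, the partial sums of $\one[i\in I_x(p)]\,\psi_i(p)$ lie in $[0,L^{2i}]$, because each codeword consists of full periods. So scale $i$ contributes at most $L^i$ per interval, and the scales $i<j$ contribute at most $6rL^{j-1}$ in total.
\item Since $|X_W|\le2L^{2j}$, the scales $i>j$ contribute at most $4L^{j-1}$.
\item The rounding errors total at most $3r$.
\end{itemize}
Comparing the two estimates yields
\[
\nu L^{-j}\ge L^j-(19r+7)L^{j-1}\ge(1-20r/L)L^j .
\]
Since $L=2r^2$, the lemma follows.
\end{proof}

Call a slot \emph{sound} if its bad windows have total length less than $P/4$. A sound slot is itself a good window, since it has length $P$.

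\begin{lemma}\label{lem:slot}
If the slot $Z$ of $(\rho,u)$ is sound, then $X_Z$ meets the round-$\rho$ segment of the block of some $F\in\mathcal F$ with $u\in F$.
\end{lemma}

\begin{proof}
For $j\in I(\rho,u)$, let $b_j$ be the total length of the bad windows of scale $j$ in $Z$. As $W$ ranges over the windows of scale $j$ in $Z$, the sets $X_W$ partition $X_Z$. By \eqref{eq:increment} and Lemma~\ref{lem:scale}, the number of $p\in X_Z$ with $j\notin I_x(p)$ is at most
\[
P+10r-(1-10/r)(P-b_j)\le b_j+10P/r+10r .
\]
The sum of these bounds over $j\in I(\rho,u)$ is at most $P/4+D(10P/r+10r)$. Since $D=O(\log r)$ and $P\ge r^4$, this is less than $P-10r\le|X_Z|$.

Hence some $p\in X_Z$ has $I_x(p)\supseteq I(\rho,u)$. As $|I_x(p)|\le D$, equality holds. So $p$ lies in a codeword of $(\rho,u)$, and these occur only in the stated segments.
\end{proof}

We can now prove part (b). Suppose we have a no-instance, and let $B$ be the number of slots that are not sound. We claim that
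\begin{equation}\label{eq:unsound}
B\ge\eta RU/4 .
\end{equation}
This is clear if no slot is sound. Otherwise, let $\tau^*$ be the right endpoint of the last sound slot, and let $J^*=J(\tau^*)$. Then $\tau^*$ is good, and $J^*\supseteq X_Z$ for every sound slot $Z$.

Call a round \emph{clean} if each of its segments is either contained in $J^*$ or disjoint from it. Any other segment contains a break of $J^*$, so at least $R-2r$ rounds are clean. For a clean round $\rho$, let $\mathcal F_\rho$ consist of the members whose round-$\rho$ segment lies in $J^*$. Let $\mu(\rho,u)$ be the number of members of $\mathcal F_\rho$ that contain $u$. All sums below range over clean rounds $\rho$ and elements $u\in[U]$.

By Lemma~\ref{lem:track}, $P\sum\mu(\rho,u)\le|J^*|\le Y+5r<Y+P$, and so $\sum\mu(\rho,u)\le RU$. By Lemma~\ref{lem:slot}, $\mu(\rho,u)=0$ for at most $B$ pairs. Applying the definition of a no-instance to every $\mathcal F_\rho$, we obtain
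\[
(R-2r)\eta U\le\sum|\mu(\rho,u)-1|\le\sum\big(\mu(\rho,u)-1\big)+2B\le2rU+2B .
\]
Thus $2B\ge\eta RU-4rU$. Since $\eta R\ge r^2\ge8r$, this proves \eqref{eq:unsound}.

Each bad window $W$ contributes at least $r|W|$ to \eqref{eq:windows}. Therefore $\Envy(\pi,T)\ge rBP/4\ge\eta rY/16$. This completes the proof of Theorem~\ref{thm:reduction}. \qed

\subsection{The Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We reduce from \textsc{Multicolored Clique}, which is W[1]-hard when parameterized by the number of colors~\citep{fellows}. The input is a graph on $\nu\ge2$ vertices, partitioned into independent sets $V_1,\dots,V_\kappa$. The question is whether it has a clique of size $\kappa$.

Let $\ell=8\lceil\log\nu\rceil$. Give each vertex $a$ a set $C(a)\subseteq[\ell]$, so that any two of these sets differ in at least $\ell/4$ elements. A greedy search does this in polynomial time, since a Hamming ball of radius $\ell/4$ contains at most $e^{-\ell/8}2^\ell<2^\ell/\nu$ sets.

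The universe consists of disjoint copies of $[\ell]$: a copy $Z_i$ for each color, a copy $Z_{\{i,j\}}$ for each unordered pair of distinct colors, and a copy $A_{ij}$ for each ordered pair. Thus $U\le2\kappa^2\ell$. The family $\mathcal F$ has the following members.
\begin{itemize}
\item For a vertex $a\in V_i$, the union of $Z_i$ and the copies of $C(a)$ in all $A_{ij}$ with $j\ne i$.
\item For an edge $ab$ with $a\in V_i$ and $b\in V_j$, the union of $Z_{\{i,j\}}$, the complement of $C(a)$ in $A_{ij}$, and the complement of $C(b)$ in $A_{ji}$.
\end{itemize}
Put $t=\kappa^2$ and $\eta=1/(8\kappa^2)$, so that $\eta U\le\ell/4$. The vertices and edges of a $\kappa$-clique give a partition of the universe into at most $t$ members.

Conversely, suppose that a subfamily covers all but fewer than $\ell/4$ elements exactly once. The copies $Z_i$ and $Z_{\{i,j\}}$ force it to contain exactly one vertex $a_i$ of each color and exactly one edge for each pair of colors. If the edge for $\{i,j\}$ had an endpoint $a\ne a_i$ in $V_i$, then at least $\ell/4$ elements of $A_{ij}$ would be covered twice or not at all. So the vertices $a_i$ form a clique. Hence a graph without a $\kappa$-clique gives a no-instance.

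Apply Theorem~\ref{thm:reduction} with $r=\max\{\ell,f(\kappa)\}$, where $f(\kappa)\ge\max\{r_0,8\kappa^2\}$ is chosen below. Its hypotheses hold, as $|\mathcal F|\le\nu^2\le2^\ell$. The ratio of the bound for no-instances to the bound for yes-instances is $\Omega(\kappa^{-4}\log n)$ in the comb variant, and $\Omega(\kappa^{-4}\log n/(\log\log n)^3)$ in the balanced variant.

Suppose that an algorithm as in (a) or (b) exists, and let $\lambda$ be the function from the definition of $o(\cdot)$. Since $n\ge f(\kappa)$, we can choose a computable $f$ for which $\lambda(n)$ exceeds a sufficiently large constant times $\kappa^4$. The approximation ratio is then smaller than the ratio above, so the algorithm decides the clique instance. The total time is $2^{O(r)}\le2^{O(f(\kappa))}\nu^{O(1)}$, which implies FPT $=$ W[1].
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
We use the quasi-linear PCP theorem~\citep{bss,dinur} in the following form. There is a constant $\gamma>0$ and a polynomial-time reduction from formulas of length $\ell$ to 3-CNF formulas with $m\le\ell(\log\ell)^{O(1)}$ clauses. It maps satisfiable formulas to satisfiable ones, and unsatisfiable formulas to ones in which every assignment violates at least $\gamma m$ clauses. We may assume that $m$ is large and that every variable occurs in a clause.

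The universe has an element $z_C$ for each clause $C$, and two elements $z_{\xi,C}$ and $a_{\xi,C}$ for each variable $\xi$ of $C$. Thus $U\le7m$. Each variable and each clause has at most seven \emph{options}, which are the following sets.
\begin{itemize}
\item The option $\xi=0$ consists of all elements $z_{\xi,C}$. The option $\xi=1$ consists of all elements $z_{\xi,C}$ and $a_{\xi,C}$.
\item For each satisfying assignment $\theta$ to the variables of $C$, the clause $C$ has the option $\{z_C\}\cup\{a_{\xi,C}:\theta(\xi)=0\}$.
\end{itemize}

Fix a rational $\beta$ with $1/(2-\alpha)<\beta<1/(2-\alpha-\eps)$, so that $1/2<\beta<1$, and let $r=\lceil m^\beta\rceil$. Divide the variables into groups of size at most $r/4$, and separately do the same for the clauses, using $t=O(m/r)$ groups in total. A member of $\mathcal F$ is obtained by choosing a group and taking the union of one option for each variable or clause in it. These unions are disjoint unions, and $|\mathcal F|\le t\cdot7^{r/4}\le2^r$. A satisfying assignment gives a partition of the universe into $t$ members.

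Conversely, any subfamily determines a multiset of options. If a variable has exactly one option in this multiset, counted with multiplicity, give it the corresponding value. Set the other variables arbitrarily. Suppose that all elements indexed by a clause $C$ are covered exactly once. Then $C$ and each of its variables have exactly one option, and the elements $a_{\xi,C}$ force these options to agree. So $C$ is satisfied. It follows that an unsatisfiable input gives a no-instance with $\eta=\gamma/7$.

For large $m$ we have $U\le r^2$ and $\eta\ge1/r$, so the balanced variant of Theorem~\ref{thm:reduction} applies. It separates the two cases by a factor
\[
\Omega\Big(\frac{r}{t\log^3r}\Big)=\Omega\Big(\frac{r^{2-1/\beta}}{\log^3r}\Big).
\]
Since $2-1/\beta>\alpha$ and $\log n=\Theta(r)$, this eventually exceeds any ratio $O(\log^\alpha n)$. An algorithm as in the statement would therefore decide satisfiability in time $2^{O(r^{2-\alpha-\eps})}+\ell^{O(1)}$. As $\beta(2-\alpha-\eps)<1$ and $m\le\ell(\log\ell)^{O(1)}$, this contradicts SH.
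\end{proof}

\section{Proofs from Section \ref{sec:cutwidth}}

\begin{proof}[Proof of Lemma~\ref{lem:interpolate}]
Let $Z=B\setminus A$. For $u\in Z$, let $f(u)$ be the number of its neighbors outside $B$ minus the number of its neighbors in $A$. Write $f(X)=\sum_{u\in X}f(u)$. For every $X\subseteq Z$,
\[
\delta(A\cup X)=\delta(A)+f(X)+|E(X,Z\setminus X)|,
\]
where $E(X,Z\setminus X)$ is the set of edges between $X$ and $Z\setminus X$. In particular, $f(Z)=\delta(B)-\delta(A)$.

We use the rotation argument behind the cycle lemma of \citet{dm}. List $Z$ as $u_1,\dots,u_m$ in the given ordering, and let $\mu=f(Z)/m$. Choose $j\in\{0,\dots,m-1\}$ maximizing $\sum_{i\le j}(f(u_i)-\mu)$, and order $Z$ as $u_{j+1},\dots,u_m,u_1,\dots,u_j$. The numbers $f(u_i)-\mu$ sum to zero, so by the choice of $j$ every initial segment $X$ satisfies
\[
f(X)\le\mu|X|\le\max\{0,\delta(B)-\delta(A)\}.
\]
Moreover, either $X$ or $Z\setminus X$ is an interval of $u_1,\dots,u_m$. Every edge between them therefore leaves one of two fixed prefixes of the given ordering, and $|E(X,Z\setminus X)|\le2c$.
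\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decay}]
For integers $s\ge0$, define
\[
F(s)=\sum_kg_k\max\{\delta(S_k)-s,0\},\qquad W(s)=\sum_{k:\,\delta(S_k)>s}g_k .
\]
Then $F(0)=\OPT$ and $F(s+1)=F(s)-W(s)$.

Fix an ordering of width $c$. Keep the prefixes $S_k$ with $\delta(S_k)\le s$, which include $\emptyset$ and $N$, and join consecutive ones by Lemma~\ref{lem:interpolate}. Call the resulting allocation $\pi_s$. Every prefix that was not kept is replaced by one with cut at most $s+2c$. Hence
\begin{equation}\label{eq:replace}
\Envy(\pi_s,G)\le\OPT-F(s)+2c\,W(s).
\end{equation}
The left side is at least $\OPT$, so $W(s)\ge F(s)/(2c)$. Therefore $F(s+1)\le(1-\frac1{2c})F(s)$, and by induction $F(s)\le e^{-s/(2c)}\OPT$. Taking $c=\cw(G)$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
In a connected graph, a vertex set is determined up to complementation by the edges leaving it. So there are at most $2(|E|+1)^t$ sets $S$ with $\delta(S)\le t$, and we can list them in time $n^{O(t)}$.

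Form a directed acyclic graph on these sets, with an arc from $A$ to $B$ whenever $A\subsetneq B$. The length of this arc is $\sum_Xg_{|A\cup X|}\,\delta(A\cup X)$, where $X$ ranges over the nonempty initial segments given by Lemma~\ref{lem:interpolate}. By \eqref{eq:cuts}, a path from $\emptyset$ to $N$ defines an allocation whose envy is the length of the path. We return the allocation of a shortest path.

In the notation of the previous proof, $\pi_t$ corresponds to one of these paths. By \eqref{eq:replace}, our envy is at most $\OPT+2c\,W(t)$. The first guarantee follows from $t\,W(t)\le\OPT$. If $t\ge2c$, then
\[
2c\,W(t)\le F(t-2c)\le e^{1-t/(2c)}\,\OPT,
\]
which gives the second.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scheme}]
For $c=1,2,\dots$, list the sets with cut at most $c$, and test whether $N$ can be reached from $\emptyset$ through these sets by adding one vertex at a time. The first success gives an ordering of width $c=\cw(G)$, in time $n^{O(c)}$. Now apply Theorem~\ref{thm:algorithm} with $t=\lceil2c(1+\ln(1/\eps))\rceil$.
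\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:trees}]
Part (a) is Theorem~\ref{thm:algorithm} applied to the ordering of width $O(\log n)$ from Section~\ref{sec:prelims}. Part (b) follows from Corollary~\ref{cor:scheme}. For (c), suppose the values are integers in $[0,\Lambda]$ with $\Lambda\ge1$. Then $\OPT<n\Lambda$, and every allocation has integer envy. So part (b) with $\eps=1/(n\Lambda)$ returns an optimal allocation.
\end{proof}

\section{Proofs from Section \ref{sec:complete}}

\begin{proof}[Proof of Lemma~\ref{lem:canonical}]
The set of canonical allocations is finite and does not depend on the values. By continuity, we may therefore assume that the values are distinct.

Let $d$ be the depth of the tree. For $j\in[d]$, let $E_j$ be the total envy on the edges whose lower endpoint has depth at least $j$. Choose an allocation that lexicographically minimizes $(E_1,\dots,E_d)$. It is optimal, since $E_1$ is the total envy.

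Sort the houses within every level in increasing order from left to right. The edges between levels $j-1$ and $j$ match the values on level $j$ with the values on level $j-1$, where each of the latter is repeated $q$ times. After sorting, these two multisets are matched in increasing order. This matching minimizes the sum of absolute differences, by repeated use of
\[
|a-b|+|a'-b'|\le|a-b'|+|a'-b|\qquad\text{for } a\le a',\ b\le b'.
\]
So no $E_j$ increases, and we may assume that our lexicographic minimizer satisfies (i).

It remains to show that every lexicographic minimizer satisfies (ii). We adapt the cyclic exchange of \citet[Lemma 4.10]{gha}. Suppose that (ii) fails, and let $u_0$ be a deepest vertex where it does. Negating all values preserves the envy on every edge, so we may assume that the value $a_0$ of $u_0$ is smaller than the values of all its children.

Build a path $u_0,u_1,\dots,u_p$ by repeatedly moving to the least-valued child, as long as there is one and its value exceeds $a_0$. Then $p\ge1$. Let $a_i$ be the value of $u_i$. Every internal vertex below $u_0$ satisfies (ii), so $a_1>a_2>\dots>a_p>a_0$. Give $u_i$ the value $a_{i+1}$ for $0\le i<p$, and give $u_p$ the value $a_0$. The envy below $u_0$ changes as follows.
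\begin{itemize}
\item On the path, it changes from $(a_1-a_0)+(a_1-a_p)$ to $a_1-a_0$.
\item On the other $q-1$ child edges of $u_0$, it decreases by $(q-1)(a_1-a_0)$ in total.
\item On the other child edges of $u_1,\dots,u_{p-1}$, it increases by at most $(q-1)\sum_{0<i<p}(a_i-a_{i+1})=(q-1)(a_1-a_p)$.
\item On the child edges of $u_p$, it increases by at most $(q-2)(a_p-a_0)$. Indeed, either $u_p$ is a leaf, or it has a child with value below $a_0$, and the edge to that child becomes shorter by $a_p-a_0$.
\end{itemize}
Adding these up, the envy in the subtree of $u_0$ decreases by at least $a_1-a_0$. The only other affected edge is the edge from $u_0$ to its parent, if there is one, and its envy increases by at most $a_1-a_0$.

If $u_0$ has depth $j$, it follows that none of $E_1,\dots,E_j$ increases and that $E_{j+1}$ strictly decreases. This contradicts lexicographic minimality.
\end{proof}

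\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Let $d$ be the depth. A \emph{state} is an integer vector $s=(s_0,\dots,s_d)$ with $0\le s_j\le q^j$ for all $j$, and $|s_j-qs_{j-1}|\le q-1$ for all $j\in[d]$. It represents the set consisting of the leftmost $s_j$ vertices of each level $j$. The children of its vertices on level $j-1$ are the leftmost $qs_{j-1}$ vertices of level $j$. So its size and cut are
\[
|s|=\sum_{j=0}^ds_j,\qquad\delta(s)=\sum_{j=1}^d|s_j-qs_{j-1}| .
\]

Every prefix $S$ of a canonical allocation is represented by a state. Indeed, by (i), $S$ consists of the leftmost $s_j$ vertices of each level $j$, for some numbers $s_j$. If $s_j\ge qs_{j-1}+q$, then some vertex outside $S$ has all its children in $S$. If $s_j\le qs_{j-1}-q$, then some internal vertex in $S$ has no child in $S$. Both cases contradict (ii).

Form a directed acyclic graph on the states. There is an arc from $s$ to $s'$, of length $g_{|s'|}\,\delta(s')$, whenever $s'$ is obtained by increasing one coordinate of $s$ by $1$. By \eqref{eq:cuts}, every path from $(0,\dots,0)$ to $(1,q,\dots,q^d)$ defines an allocation whose envy is the length of the path. Every canonical allocation arises in this way. By Lemma~\ref{lem:canonical}, a shortest path gives an optimal allocation.

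A state is determined by $s_0$ and the differences $s_j-qs_{j-1}$, so there are at most $2(2q-1)^d$ states. We store them in an array indexed by these data. Each state has at most $d+1$ outgoing arcs, and each arc is processed with $O(d)$ operations. Finally, $q^d\le n$, and $2q-1\le q^{\log_23}$ for $q\ge2$, because the right side is convex in $q$ and equality holds at $q=1$ and $q=2$. The total time is therefore $O(n^{\log_23}\log^2n)$.
\end{proof}

\end{document}
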